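\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\obr}{\mathit{obr}}

\begin{document}

\title{Multi-Battle Contests with Integer Bids:\\ An Integrality Gap with an Irrational Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-battle contest of Cheng, Chen and Hon, two players spend fixed budgets in $T$ auctions for objects of value $0$ or $1$. One player, the dealer, wins all ties. Her opponent chooses the values and sees her bids. With real bids, the budget that guarantees the dealer a win against budget $b$ tends to $3b$ for first-price auctions and to $4b$ for all-pay auctions. We determine the order of the amount by which these budgets can be lowered when both players bid integers.

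For large $b$, the optimal budgets are $3b-\Theta(b/T+b^{\gamma})$ and $4b-\Theta(b/T+b^{\gamma})$, uniformly in $T$, where
\[
\gamma=\frac{17-\sqrt{73}}{18}=0.4697\ldots
\]
For each fixed $\theta>0$, we also find the exponent of the gap between the real and integer optima in a contest of $b^{\theta}$ turns. It has three phases, separated by $\theta=2/5$ and $\theta=0.5106\ldots$
\end{abstract}

\section{Introduction}

In a budget-constrained multi-battle contest, two players pay for a sequence of battles out of fixed budgets, and only the final score matters. Cheng, Chen and Hon~\cite{CCH} asked for the least budget with which player $P_1$, who wins ties, is certain to beat an omnipotent player $P_2$. When $P_2$ may declare battles worthless, $P_1$ can never afford to fall behind. Even so, they proved that three times the budget of $P_2$ suffices for any number of first-price auctions, and four times suffices for all-pay auctions.

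Their paper first poses the problem for bids in whole dollars, and solves that version by an exponential search. It then turns to real bids, comparing this step to the relaxation of an integer program. The ratios $3$ and $4$ are optimal for the relaxation. In this paper, we study the \emph{integrality gap} of the relaxation, that is, the amount by which it overstates the budget that $P_1$ needs.

Integer bids help $P_1$, because $P_2$ has to exceed a bid by a whole dollar. In a single turn, this is worth at most a constant, and it may be worth nothing when the optimal real bid is an integer. The question is how much of this advantage $P_1$ can be sure to accumulate, given that $P_2$ decides who wins each turn.

Section~2 gives the model and a random walk that governs the gap. Section~3 proves a lower bound on the budget of $P_1$, and Section~4 constructs strategies that match it. Section~5 concludes.

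\subsubsection*{Our Results.}

Throughout, the value set is $\{0,1\}$ and ties go to $P_1$. Let $\alpha=0$ for first-price auctions and $\alpha=1$ for all-pay auctions. Let $b^*(T,b)$ be the optimal integer budget against budget $b$ in $T$ turns, and let $G(T,b)$ be the integrality gap. Put
\[
\gamma=\frac{17-\sqrt{73}}{18},\qquad
\theta^*=\frac23-\frac{4}{3\sqrt{73}}=0.5106\ldots,\qquad
f(\theta)=\theta-\frac{(5\theta-2)^2}{16(2-3\theta)} .
\]
We prove that $0\le G(T,b)=O(b^\gamma)$ for all $T$. For fixed $\theta>0$ and $T=b^{\theta+o(1)}$, we show that, as $b\to\infty$,
\[
G(T,b)=
\begin{cases}
\Theta(T) & \text{if } \theta<2/5,\\
b^{f(\theta)+o(1)} & \text{if } 2/5\le\theta\le\theta^*,\\
\Theta(b^\gamma) & \text{if } \theta>\theta^*
\end{cases}
\]
(Theorem~\ref{thm:main}). Consequently, $b^*(T,b)=(3+\alpha)b-\Theta(b/T+b^\gamma)$ (Corollary~\ref{cor:main}). These estimates hold for every large $b$, whatever its divisors are.

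The following informal calculation explains the exponent. Rounding becomes as important as the lead itself when the lead $x$ of $P_1$ and the remaining budget $\beta$ of $P_2$ satisfy $x^3\approx\beta$. There the gap has order $x^2$. For smaller leads, the gap behaves like a martingale $\beta^\gamma x^s$ of a random walk, which forces $2\gamma=s(s+1)$. Matching the two expressions gives $3\gamma+s=2$, and hence $9\gamma^2-17\gamma+6=0$.

\subsubsection*{Related Work.}

The first-price contest is a \emph{poorman bidding game} in the sense of Lazarus et al.~\cite{LLPSU}. The closest work to ours is by Avni, Meggendorfer, Sadhukhan, Tkadlec and \v{Z}ikeli\'c~\cite{AMSTZ}, who study such games with integer bids and the same tie rule. They give a pseudo-polynomial algorithm, and a closed form for race games that settles the first-price contest with a fixed value. Their \emph{pipe theorem} states that, in an acyclic game of depth $d$ with real threshold ratio $t$, the integer threshold lies between $t(b-d)$ and $tb$. For our first-price contest, this gives $0\le G(T,b)\le 3T$, and therefore
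\[
3b-O(\sqrt b)\ \le\ \sup_T b^*(T,b)\ \le\ 3b .
\]
We know of no better earlier bounds. We improve both sides until their orders meet. Our Lemma~\ref{lem:crude} and the inequality $G\ge0$ adapt the arguments of~\cite{AMSTZ}.

Sure winning in all-pay games on graphs, with real bids, is treated in~\cite{AIT}. Integer bids that are paid to the other player were introduced by Develin and Payne~\cite{DP}, and were studied for energy objectives in~\cite{AS}. The idea of analysing a bidding game through a random walk goes back to~\cite{LLPSU}; see~\cite{AHI} for mean-payoff poorman games. The geometrically growing side stakes in Section~4.1 are in the spirit of the slush funds used in those two papers.

\section{Preliminaries}

\subsection{The Game Model}

Players $P_1$ and $P_2$ have integer budgets and play $T$ turns. In each turn, $P_2$ announces a value from $\{0,1\}$, then $P_1$ bids, and then $P_2$ bids, knowing the bid of $P_1$. A bid is a non-negative integer within the remaining budget of the bidder. The higher bidder collects the value, and ties go to $P_1$. The winner of the turn pays her bid. The loser pays $\alpha$ times her own bid, where $\alpha\in\{0,1\}$. Player $P_1$ wins the game if her final score is at least that of $P_2$.

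If $P_2$ ever leads, she wins by making all later values $0$~\cite{CCH}. Conversely, $P_1$ can bid $0$ in turns of value $0$ and ignore them. So we may assume that all values are $1$, and that $P_1$ must win $\lceil T/2\rceil$ turns without ever trailing.

\subsection{Problem Definition}

Let $b^*(T,b)$ be the least budget that guarantees a win for $P_1$ when $P_2$ has budget $b$. Put $N=\lceil T/2\rceil+2-\alpha$. The optimal budget ratio for real bids is $\obr(T)=3+\alpha-6/N$~\cite{CCH}. The \emph{integrality gap} is
\[
G(T,b)=\obr(T)\,b-b^*(T,b).
\]

\noindent{\bf Positions: }
Let $i$ and $j$ be the countdown values of $P_1$ and $P_2$, that is, $\lceil T/2\rceil$ minus their scores. We describe a \emph{position} by
\[
x=j-i+1,\qquad n=j+2-\alpha .
\]
Thus $P_1$ leads by $x-1$, and the game starts at $(1,N)$. A win of $P_1$ leads to $(x+1,n)$, and a win of $P_2$ leads to $(x-1,n-1)$. We consider positions with $1\le x\le n-1$, and call those with $x=n-1$ \emph{terminal}. At a terminal position, $i=\alpha$.

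The entries of the countdown matrices of~\cite{CCH} are $\alpha+\mu(x,n)$, where
\[
\mu(x,n)=\frac{(x+2)(n-1-x)}{xn}.
\]
At a non-terminal position, the optimal real bid is the following fraction of the budget of $P_2$:
\[
\rho=\rho(x,n)=\mu(x,n)-\mu(x+1,n)=\frac1n+\Big(1-\frac1n\Big)\frac{2}{x(x+1)} .
\]
Note that $\rho(1,n)=1$. For $x\ge2$, put
\[
\sigma_x=1-\frac2{x(x+1)}\ge\frac23,\qquad \nu_x=\frac{x+1}{x-1}\le3,\qquad \mu^-=\mu(x-1,n-1).
\]
Direct substitution gives
\begin{equation}\label{eq:identities}
1-\rho=\Big(1-\frac1n\Big)\sigma_x,\qquad
\mu(x,n)=(1-\rho)\mu^-,\qquad
\mu^-=\nu_x\Big(1-\frac{x}{n-1}\Big).
\end{equation}

Let $V(x,n,b)$ be the least integer budget with which $P_1$ wins from $(x,n)$ against budget $b$. Define
\[
\Delta(x,n,b)=(\alpha+\mu(x,n))\,b-V(x,n,b).
\]
Then $G(T,b)=\Delta(1,N,b)$ and $\Delta(x,n,0)=0$. An \emph{induction on positions} runs over increasing $n$ and, for each $n$, over decreasing $x$.

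\begin{lemma}\label{lem:rec}
At a terminal position, $0\le\Delta(x,n,b)\le x-1$. At non-terminal positions, $\Delta(1,n,b)=\Delta(2,n,b)$, and for $x\ge2$ and $b\ge1$,
\begin{equation}\label{eq:rec}
\Delta(x,n,b)=\max_{r}\,\min\big\{\Delta(x+1,n,b)-z,\ \ \Delta(x-1,n-1,b-r-1)+\mu^-(z+1)+\alpha\big\},
\end{equation}
where $r$ ranges over $\{0,\dots,b-1\}$ and $z=r-\rho b$.
\end{lemma}

\begin{proof}
At a terminal position, $\mu=0$. If $\alpha=0$, then $P_1$ has already won. If $\alpha=1$, she needs one more win, and budget $b$ suffices. She can lose at most $x-1$ turns before that win. So if $P_2$ outbids her by one dollar whenever possible, she pays at least $b-(x-1)$.

At $x=1$, player $P_1$ has to bid $b$. Hence $V(1,n,b)=b+V(2,n,b)$, which is the second claim.

Let $x\ge2$. Since $V$ is nondecreasing in $b$, the best reply to a bid $r<b$ is $0$ or $r+1$. So this bid requires the budget
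\[
\max\{r+V(x+1,n,b),\ \alpha r+V(x-1,n-1,b-r-1)\}.
\]
A bid $r\ge b$ is no better than $b-1$, because $V(x-1,n-1,0)=0$. Subtracting from $(\alpha+\mu(x,n))b$ and using~\eqref{eq:identities} gives~\eqref{eq:rec}.
\end{proof}

\noindent{\bf Stakes and gains: }
At a non-terminal position with $x\ge2$, a \emph{stake} is a real number $z$ such that $y=\rho b+z$ lies in $[0,b)$. To play this stake, $P_1$ bids $\lfloor y\rfloor$. Writing $\{y\}=y-\lfloor y\rfloor$, we get from~\eqref{eq:rec} that
\begin{equation}\label{eq:stake}
\Delta(x,n,b)\ge\min\big\{\Delta(x+1,n,b)-z+\{y\},\ \ \Delta(x-1,n-1,b-\lfloor y\rfloor-1)+\mu^-z\big\}.
\end{equation}
Accordingly, we say that $P_1$ \emph{gains} $-z+\{y\}$ if she wins the turn, and $\mu^-z$ if she loses it. Taking $z=0$ shows, by induction on positions, that $\Delta\ge0$ everywhere.

\subsection{A Random Walk on the Lead}

Consider the Markov chain $(X_t,\beta_t)$ that starts at $(1,b)$, with $b\ge1$, and moves from $(x,\beta)$ to
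\[
(x+1,\beta)\ \text{ with probability } p_x=\frac{x+1}{2x},\qquad
(x-1,\sigma_x\beta)\ \text{ with probability } q_x=\frac{x-1}{2x}.
\]
Its first coordinate is the discrete three-dimensional Bessel process~\cite{Pitman}. For $x\ge2$, we have $q_x\nu_x=p_x$. We write $\cP F(x,\beta)$ for the expectation of $F$ after one step from $(x,\beta)$. The walk is only a tool of the analysis; all our strategies are deterministic.

For $0<s<1$, put
\[
g(s)=\frac{s(s+1)}2,\qquad \lambda(s)=3g(s)+s,\qquad \vartheta(s)=\frac{2g'(s)}{\lambda'(s)}=\frac{4s+2}{6s+5}.
\]
At $s^*=(\sqrt{73}-5)/6$, we have $\lambda(s^*)=2$, $g(s^*)=\gamma$ and $\vartheta(s^*)=\theta^*$. The function $\vartheta$ maps $(0,s^*]$ onto $(2/5,\theta^*]$, and its inverse is $s=(5\theta-2)/(4-6\theta)$. Substituting this gives
\begin{equation}\label{eq:legendre}
g(s)+\theta\,\big(1-\lambda(s)/2\big)=f(\theta)\qquad\text{when }\theta=\vartheta(s).
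\end{equation}

\begin{lemma}\label{lem:mart}
The process $X_t^2-3t$ is a martingale, and $\ln\beta_t+2\sum_{1\le k<X_t}1/k$ is a submartingale.
\end{lemma}

\begin{proof}
We have $p_x(x+1)^2+q_x(x-1)^2=x^2+3$. The second process increases at $x=1$. For $x\ge2$, we have $\ln\sigma_x\ge-2/((x-1)(x+2))$, so its drift is at least
\[
\frac{x+1}{x^2}-\frac1x-\frac1{x(x+2)}>0. \qedhere
\]
\end{proof}

In particular, $X_t$ reaches any given level in finite expected time.

\begin{lemma}\label{lem:h}
Fix $s\in(0,1)$, and let $g=g(s)$. There is a function $h$ with $h(1)=h(2)=1$ such that $\beta^gh(x)$ is invariant under $\cP$, and
\[
h(x)=\Theta(x^s)\ \text{ for } x\ge1,\qquad h(x)-h(x-1)=\Theta(x^{s-1})\ \text{ for } x\ge3 .
\]
\end{lemma}

\begin{proof}
Define $h$ by $h(x)=p_xh(x+1)+q_x\sigma_x^gh(x-1)$ for $x\ge2$. With $v(x)=x(h(x)-h(x-1))$, this reads
\[
x\,v(x+1)=(x-1)\,v(x)+a_xh(x-1),\qquad a_x=x(x-1)(1-\sigma_x^g)=2g+O(1/x).
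\]
Here $a_x>0$ and $v(2)=0$, so
\begin{equation}\label{eq:v}
x\,v(x+1)=\sum_{k=2}^x a_k\,h(k-1).
\end{equation}
Hence $h$ is nondecreasing, $0\le v(x)=O(h(x))$, and $h(x-1)=(1+O(1/x))h(x)$. It follows that
\[
h(x+1)-h(x)=\frac{v(x)}x+O\Big(\frac{h(x)}{x^2}\Big),\qquad
v(x+1)-v(x)=\frac{2gh(x)-v(x)}x+O\Big(\frac{h(x)}{x^2}\Big).
\]
Since $2g=s(s+1)$, the positive function $W=(s+1)h+v$ satisfies $W(x+1)/W(x)=1+s/x+O(x^{-2})$. Thus $h=\Theta(W)=\Theta(x^s)$. The last estimate now follows from~\eqref{eq:v}.
\end{proof}

\section{Bounding the Integrality Gap: The Opponent's Side}

In this section, we show that $P_1$ cannot save more than $O(b^\gamma)$. We begin with two simple bounds.

\begin{lemma}\label{lem:crude}
At every position, $\Delta(x,n,b)\le4n$. If $b\le x^3$, then also $\Delta(x,n,b)\le8x^2$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:rec} by induction on positions. In~\eqref{eq:rec}, use the first term if $z\ge0$. Otherwise use the second term, in which $\mu^-(z+1)+\alpha\le4$.

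If $j<x^2$, then $n\le2x^2$, and the second bound follows from the first. So let $j\ge x^2$. To avoid trailing, $P_1$ must win $x^2-x+1$ turns before she loses $x^2$ turns. Let $q=\lfloor b/x^2\rfloor$. Until $P_1$ has $x^2-x$ wins, $P_2$ outbids by one dollar exactly those bids that are below $q$, which she can afford. Afterwards she outbids by one dollar whenever she can. In all other turns she bids $0$.

Each of the first $x^2-x$ wins costs $P_1$ at least $q$. Her next winning bid and all her losing bids before it add up to at least $b-x^2$. For both values of $\alpha$, we obtain
\[
V(x,n,b)\ \ge\ (x^2-x)q+\alpha b-x^2\ \ge\ (1+\alpha)b-b/x-2x^2 .
\]
As $\mu(x,n)\le1+2/x$, this gives $\Delta(x,n,b)\le3b/x+2x^2\le5x^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For each $s\in(0,s^*]$, there is a constant $C$ such that, for all $T,b\ge1$,
\[
G(T,b)\le C\,b^{g(s)}N^{1-\lambda(s)/2}.
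\]
In particular, $G(T,b)=O(b^\gamma)$, uniformly in $T$.
\end{theorem}

\begin{proof}
Write $g=g(s)$ and $\lambda=\lambda(s)\le2$, and take $h$ from Lemma~\ref{lem:h}. Define
\[
\Psi(x,\beta)=C\,N^{1-\lambda/2}\beta^gh(x)-x^2 .
\]
This function increases with $\beta$, and $\cP\Psi=\Psi-3$. Call $(x,\beta)$ \emph{admissible} if $x^3\le8\beta$ and $x^2\le4N$. For admissible pairs, $N^{1-\lambda/2}\beta^gx^s=\Omega(x^2)$. By Lemma~\ref{lem:h}, we can therefore choose $C$, depending only on $s$, so that:
\begin{enumerate}
\item[(i)] $\Psi(x,\beta)\ge8x^2$ for admissible $(x,\beta)$;
\item[(ii)] $\Psi(x,\beta)\ge\Psi(x-1,\beta)+1$ for admissible $(x,\beta)$ with $x\ge3$;
\item[(iii)] $\Psi(2,\beta)\ge\Psi(2,4\beta/5)+1$ for $\beta\ge1$.
\end{enumerate}
We show by induction on positions that $\Delta(x,n,b)\le\Psi(x,\beta)$ whenever $n\le N$, $b\le\beta$, and $(x,\beta)$ is admissible. The case $x=1$, $n=N$, $\beta=b$ gives the theorem.

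If the position is terminal, or $x^3\ge b$, or $x^2\ge N$, then $\Delta(x,n,b)\le8x^2$ by Lemmas~\ref{lem:rec} and~\ref{lem:crude}, and (i) applies. Assume that none of these holds. We may then take $\beta=b$, and all the pairs used below are admissible. If $x=1$, then $\Delta(1,n,b)=\Delta(2,n,b)\le\Psi(2,b)\le\Psi(1,b)$.

Let $x\ge2$, so that $b\ge9$. Fix a bid $r$ in~\eqref{eq:rec}, and put $b'=b-r-1=(1-\rho)b-(z+1)$. We check that one of the two terms in~\eqref{eq:rec} is at most $\Psi(x,b)$.
\begin{itemize}
\item Suppose that $z\ge-1$. Then $b'\le\sigma_xb$, so the two terms are at most
\[
\Psi(x+1,b)-z\qquad\text{and}\qquad\Psi(x-1,\sigma_xb)+\nu_x(z+1)+1 .
\]
The average of these bounds with weights $p_x$ and $q_x$ is $\cP\Psi(x,b)+1<\Psi(x,b)$.

\item Suppose that $z<-1$ and $x\ge3$. By (ii), the second term is at most $\Psi(x-1,b)+1\le\Psi(x,b)$.

\item Suppose that $z<-1$ and $x=2$. Then $n\ge4$, so $\mu^-\ge1$ and $\Delta(1,n-1,b')=\Delta(2,n-1,b')$. If $z\le-2$, the second term is at most $\Psi(2,b)$. Otherwise $b'\le2b/3+1\le4b/5$, and by (iii) the second term is at most $\Psi(2,4b/5)+1\le\Psi(2,b)$.
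\end{itemize}
This completes the induction.
\end{proof}

\section{Bounding the Integrality Gap: The Dealer's Side}

We now construct strategies for $P_1$ in two steps. First, we show that a large lead $M$ lets her gain $\Omega(M^2)$ from rounding. Then we show that, from the initial position, she can secure a constant fraction of the expectation of this amount under the random walk.

\subsection{Analysis for a Large Lead}

Rounding contributes to~\eqref{eq:stake} through the fractional parts $\{y\}$, and $P_2$ may try to keep all of them small. To prevent this, we use finite differences. If the $k$th difference of $k+1$ numbers is far from every integer, then so is one of the numbers. We write $\|u\|$ for the distance from $u$ to the nearest integer.

\begin{lemma}\label{lem:harvest}
For each integer $K\ge3$, there are $c>0$ and $M_0$ such that $\Delta(M,n_0,b_0)\ge cM^2$ whenever $M\ge M_0$, $n_0\ge M^2$, and $M^3/8\le b_0\le M^K$.
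\end{lemma}

\begin{proof}
By~\eqref{eq:stake} and $\Delta\ge0$, it suffices to give stakes and a stopping rule with total gain at least $cM^2$ in every play. The constants in $O(\cdot)$ below depend only on $K$. We will choose a small $\delta>0$, then a small $\eta>0$, and finally a large $M_0$.

\medskip\noindent{\bf The order of the difference: }
For $k\ge1$, define
\begin{equation}\label{eq:uk}
u_k(x,n,b)=\sum_{l=0}^k(-1)^l\binom kl\rho(x+l,n)\,b=\frac{2\,(k+1)!\,(1-1/n)\,b}{x(x+1)\cdots(x+k+1)} .
\end{equation}
At the initial state $(M,n_0,b_0)$, we have $u_1\ge1/4$ and $u_{K-1}=O(1/M)$. Fix the least $k\ge1$ for which $u_{k+1}\le1/(256K)$ at that state. Then $k\le K-2$. Let $u$ denote the current value of $u_k$ during the play, and let $w$ be its initial value. Put
\[
\omega=\frac{(k+2)w}{M},\qquad \zeta=\frac{\min\{1,\delta w\}}{32}.
\]
Since $u_{k+1}/u_k=(k+2)/(x+k+2)$, the choice of $k$ gives $w\ge1/(256K)$ and $\omega\le1/(128K)$. Hence, for large $M$,
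\begin{equation}\label{eq:zeta}
\zeta\ge\frac{\delta}{2^{13}K},\qquad 2(k+1)\,\omega\le\frac\zeta2 .
\end{equation}

\medskip\noindent{\bf A potential: }
Let $\chi(v)=-1$ if $\|v\|\le\zeta$, and $\chi(v)=1$ otherwise. Define $F$ by $F(w)=0$ and $F'(u)=\int_w^u\chi(v)\,dv$. With $\ell=|u-w|$, we have $|F'(u)|\le\ell$ and $F(u)\ge-\ell^2/2$. If $\ell\ge\delta w$, then the set of points between $w$ and $u$ at which $\chi=-1$ has measure at most $2\zeta(\ell+1)\le\ell/8$. Therefore
\begin{equation}\label{eq:F}
F(u)\ge\ell^2/2-2\ell\cdot\ell/8=\ell^2/4\qquad\text{if }\ell\ge\delta w .
\end{equation}

\medskip\noindent{\bf The strategy: }
Player $P_1$ plays in blocks of $k+1$ turns. She stops at the end of the first block after which $|u-w|\ge\delta w$ or at least $\delta M^2$ turns have been played. A block is \emph{good} if $\|u\|\ge\zeta/2$ at its start.

Her stake is the sum of two parts. The \emph{main stake} is
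\[
z_1=\frac{\eta\,\widetilde\omega\,F'(u)}{\omega^2},\qquad\text{where }\ \widetilde\omega=\frac{(k+2)u}{x}.
\]
The \emph{side stake} in turn $l=0,\dots,k$ of a block is $2^l\cdot4K\eta$ if the block is good and $P_1$ has won all its earlier turns. Otherwise it is $0$.

We check that the state stays close to the initial one. Suppose that so far $M/2\le x\le2M$, $b\ge b_0/2$, and $|u-w|\le2\delta w$. There are $O(\delta M^2)$ turns, so $n=(1-O(\delta))n_0$. We have $z_1=O(\eta\delta M)$, while $\rho b=\Theta(b_0/M^2)=\Omega(M)$. So the stakes are legal, and each turn lowers $b$ by $O(b_0/M^2)$. Thus $b=(1-O(\delta))b_0$. Each turn multiplies $u$ by $1+O(1/M)$, so the stopping rule preserves $|u-w|\le2\delta w$. Now~\eqref{eq:uk} gives $x=(1+O(\delta))M$. For small $\delta$, the assumptions therefore persist throughout the play.

It follows that $\widetilde\omega=(1+O(\delta))\omega$ and $\mu^-=1+O(1/M)$. If a turn changes $x$ by $\xi\in\{-1,1\}$ and changes $u$ to $u'$, then~\eqref{eq:uk} gives
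\begin{equation}\label{eq:du}
u'-u=-\xi\,\widetilde\omega+O(\omega/M).
\end{equation}
In particular, $|u'-u|\le2\omega$. In one turn, $F'(u)$ thus changes by at most $2\omega$, and $\widetilde\omega$ changes by $O(\omega/M)$. Since $F'(u)=O(\delta\omega M)$, consecutive stakes differ by $O(\eta)$.

\medskip\noindent{\bf The gain in one block: }
By~\eqref{eq:du} and Taylor's formula, the main stake contributes the following amount to the gain of a turn:
\begin{align*}
-\xi z_1+O(|z_1|/M)&=\frac{\eta}{\omega^2}F'(u)(u'-u)+O(\eta\delta)\\
&=\frac{\eta}{\omega^2}\big(F(u')-F(u)\big)-\frac\eta2\,\bar\chi+O(\eta\delta).
\end{align*}
Here $\bar\chi$ is a weighted average of $\chi$ between $u$ and $u'$. Fix $\delta$ so small that the last error term is at most $\eta/4$ in absolute value. We claim that the gain of every block exceeds the increase of $\eta F(u)/\omega^2$ by at least $\eta/4$.

In a block that is not good, \eqref{eq:zeta} shows that $\bar\chi=-1$ in every turn, and the claim follows.

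In a good block, the main stakes fall short of the increase of $\eta F(u)/\omega^2$ by at most $K\eta$. So it suffices to show that the side stakes and the fractional parts together gain at least $2K\eta$.
\begin{itemize}
\item Suppose that $P_1$ first loses in turn $l$ of the block. For large $M$, the side stakes gain
\[
4K\eta\,\big(2^l\mu^--(2^l-1)\big)\ge2K\eta .
\]
\item Suppose that $P_1$ wins all turns of the block. Let $y_0,\dots,y_k$ be her bids before rounding, and let $u$ be taken at the start of the block. Both $b$ and $n$ are constant in the block, so $\sum_l(-1)^l\binom kl y_l=u+O(\eta)$ by~\eqref{eq:uk}. Reducing modulo $1$ gives
\[
\sum_{l=0}^k\{y_l\}\ge2^{-k}\big(\zeta/2-O(\eta)\big).
\]
The side stakes lose $O(\eta)$. By~\eqref{eq:zeta}, the net gain is at least $2K\eta$ once $\eta$ is small enough in terms of $K$ and $\delta$.
\end{itemize}

\medskip\noindent{\bf The total gain: }
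If the play stops after $m$ blocks, the total gain is at least $\eta F(u)/\omega^2+\eta m/4$. If $|u-w|\ge\delta w$, then~\eqref{eq:F} shows that this is at least $\eta\delta^2M^2/(4K^2)$. Otherwise $m\ge\delta M^2/(k+1)$, and the gain is at least
\[
-\frac{\eta\delta^2M^2}{2(k+2)^2}+\frac{\eta\delta M^2}{4(k+1)}\ \ge\ \frac{\eta\delta M^2}{8K}.
\]
In both cases we have the required bound.
\end{proof}

\subsection{Analysis for the Whole Game}

For an integer $D\ge1$, let $R(\beta)=\min\{D,\beta^{1/3}\}$. Let $\kappa$ be the first time at which the walk started at $(1,b)$ satisfies $X_t\ge R(\beta_t)$, and put
\[
\Lambda(D,b)=\E[X_\kappa^2]=1+3\,\E[\kappa].
\]
This quantity is nondecreasing in $D$. For $t\le\kappa$, we have $X_t\le D$ and $X_t\le2R(\beta_t)$.

The stakes of $P_1$ will come from the values of an optimal stopping problem for the walk. Define
\[
\Phi_0(x,\beta)=\min\{x,R(\beta)\}^2,\qquad \Phi_l=\max\{\Phi_0,\ \cP\Phi_{l-1}\}\quad\text{for } l\ge1 .
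\]

\begin{lemma}\label{lem:phi}
For every $l\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $\Phi_l(x,\beta)$ is nondecreasing in $\beta$, and $\Phi_l(x,\beta)/\beta$ is nonincreasing in $\beta$.
\item[(b)] $\Phi_l(x,\beta)\le R(\beta)^2$. Hence $\Phi_l(x,\beta)=\Phi_0(x,\beta)$ when $x\ge R(\beta)$.
\item[(c)] $\Phi_l(x+1,\beta)\ge\Phi_l(x-1,\sigma_x\beta)$ for $x\ge2$.
\end{enumerate}
Moreover, $\Phi_{D^2}(1,b)\ge\frac3{16}\Lambda(D,b)$ for $b\ge1$.
\end{lemma}

\begin{proof}
All three properties hold for $\Phi_0$ and are preserved by taking maxima. The operator $\cP$ clearly preserves (a) and (b). If $\Phi$ satisfies (a) and (c), then
\[
\cP\Phi(x+1,\beta)\ \ge\ \Phi(x,\sigma_{x+1}\beta)\ \ge\ \Phi(x,\sigma_x\beta)\ \ge\ \cP\Phi(x-1,\sigma_x\beta),
\]
so (c) is preserved as well.

Let $\kappa'=\min\{\kappa,D^2\}$. The process $\Phi_{D^2-t}(X_t,\beta_t)$ is a supermartingale that dominates $\Phi_0(X_t,\beta_t)$. So $\Phi_{D^2}(1,b)\ge\E[X_{\kappa'}^2]/4$. Finally, Lemma~\ref{lem:mart} gives
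\[
\Lambda(D,b)\le\E[X_{\kappa'}^2]+D^2\Pr[\kappa>D^2]\le\E[X_{\kappa'}^2]+\E[\kappa']\le\tfrac43\,\E[X_{\kappa'}^2]. \qedhere
\]
\end{proof}

The game differs from the walk in two ways. It has finitely many turns, and the stakes themselves alter the budget of $P_2$. In the next proof, a factor $1+x/R(b)$ absorbs both errors.

\begin{lemma}\label{lem:transfer}
For each integer $K\ge3$, there are $c_K,C_K>0$ such that, for $N\ge22$, $D=\lfloor\sqrt{N/22}\rfloor$ and $b_0\ge1$,
\[
G(T,b_0)\ \ge\ c_K\,\Lambda(D,b_0)-C_K\,b_0^{2/K}.
\]
\end{lemma}

\begin{proof}
Take $c$ and $M_0$ from Lemma~\ref{lem:harvest}. Let $\varepsilon=\min\{1/8,c/3\}$ and $x_0=\max\{16,M_0,b_0^{1/K}\}$. We show by induction on $l$ that
\begin{equation}\label{eq:claim}
\Delta(x,n,b)+x_0^2\ \ge\ \varepsilon\,\Phi_l(x,b)\Big(1+\frac{x}{R(b)}\Big)
\end{equation}
whenever $n\ge21D^2+l$, $1\le b\le b_0$, and $1\le x\le2R(b)$. Taking $(x,n,b)=(1,N,b_0)$ and $l=D^2$ then proves the lemma, by Lemma~\ref{lem:phi}.

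Write $R=R(b)$, and let $\psi$ be the right-hand side of~\eqref{eq:claim}. If $R<16$, then $\psi\le3\varepsilon R^2\le x_0^2$, and we are done. If $\Phi_l(x,b)=\Phi_0(x,b)$, then $\psi\le3\varepsilon x^2$. In this case, \eqref{eq:claim} is trivial for $x<x_0$, and it follows from Lemma~\ref{lem:harvest} for $x\ge x_0$.

We may therefore assume that $l\ge1$, $R\ge16$, $x<R$, and $\Phi_l(x,b)=\cP\Phi_{l-1}(x,b)$. If $x=1$, then $\Phi_l(1,b)=\Phi_{l-1}(2,b)$ and $\Delta(1,n,b)=\Delta(2,n,b)$, so the induction hypothesis applies. For $x\ge2$, put
\[
A=\Phi_{l-1}(x+1,b),\qquad B=\Phi_{l-1}(x-1,\sigma_xb),\qquad Z=\varepsilon\,(A-B+A/R).
\]
By Lemma~\ref{lem:phi}, $B\le A\le R^2$, and so $Z\le R^2/4$. Player $P_1$ uses the stake
\[
z=\varepsilon A\Big(1+\frac{x+1}R\Big)-\psi=\varepsilon\Big[q_x(A-B)\Big(1+\frac xR\Big)+\frac AR\Big].
\]
We have $0\le z\le Z$. Let $y=\rho b+z$ and $b'=b-\lfloor y\rfloor-1$. By~\eqref{eq:identities} and $b\ge R^3$,
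\[
b'\ge(1-e)\,\sigma_xb,\qquad\text{where }\ e=\frac1n+\frac{2(z+1)}b\le\frac12 .
\]
Thus $b/3\le b'\le b$. So the stake is legal, and $R/2\le R(b')\le R$. The induction hypothesis therefore applies to both successors in~\eqref{eq:stake}.

By the choice of $z$, the first term in~\eqref{eq:stake} is at least $\psi-x_0^2$. For the second term, Lemma~\ref{lem:phi}(a) gives $\Phi_{l-1}(x-1,b')\ge(1-e)B$. Using~\eqref{eq:identities}, we see that the second term plus $x_0^2$ is at least
\begin{equation}\label{eq:second}
\Big[\varepsilon B\Big(1+\frac{x-1}R\Big)+\nu_xz\Big]-\Big[2\varepsilon eA+\frac{3xz}{n-1}\Big].
\end{equation}
Since $q_x\nu_x=p_x$, the first bracket equals
\[
\psi+\frac{\varepsilon}{R}(\nu_xA-B)=\psi+\frac\varepsilon R\Big(A-B+\frac{2A}{x-1}\Big)\ \ge\ \psi+\frac ZR .
\]
To bound the second bracket, use $n-1\ge20R^2$, $\varepsilon A\le RZ$, $A\le R^2$, and $b\ge R^3$. It equals
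\[
\frac{2\varepsilon A}n+\frac{4\varepsilon Az}b+\frac{4\varepsilon A}b+\frac{3xz}{n-1}
\ \le\ \frac ZR\Big(\frac1{10}+4\varepsilon+\frac4R+\frac3{20}\Big)\ \le\ \frac ZR .
\]
So~\eqref{eq:second} is at least $\psi$, which proves~\eqref{eq:claim}.
\end{proof}

\subsection{Getting the Exponents from the Walk}

It remains to estimate $\Lambda$. For $\theta>2/5$, we use the standard tilting argument from the proof of the G\"artner--Ellis theorem; see~\cite{DZ}.

\begin{lemma}\label{lem:Lambda}
Fix $\theta>0$, and let $b\to\infty$ with $D^2=b^{\theta+o(1)}$. Then $\Lambda(D,b)$ is $\Omega(D^2)$ if $\theta<2/5$, at least $b^{f(\theta)-o(1)}$ if $2/5\le\theta\le\theta^*$, and $\Omega(b^\gamma)$ if $\theta>\theta^*$.
\end{lemma}

\begin{proof}
First let $\theta<2/5$, and let $\tau_D$ be the first time at which $X_t=D$. The submartingale of Lemma~\ref{lem:mart} has bounded increments, and $\E[\tau_D]<\infty$. So optional stopping gives $\E[\ln(b/\beta_{\tau_D})]\le2\ln D+2$. By Markov's inequality,
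\[
\Pr[\beta_{\tau_D}<D^3]\ \le\ \frac{2\ln D+2}{\ln b-3\ln D}\ \longrightarrow\ \frac{2\theta}{2-3\theta}<1 .
\]
When $\beta_{\tau_D}\ge D^3$, we have $X_\kappa=D$. Hence $\Lambda(D,b)=\Omega(D^2)$.

For the other cases, let $\tau$ be the first time at which $X_t^3\ge\beta_t$, and let $Y=X_\tau$. Since $\kappa=\min\{\tau,\tau_D\}$, we have
\[
\Lambda(D,b)\ge\E\big[\min\{Y,D\}^2\big].
\]
Also, $\beta_\tau^{1/3}\le Y\le2\beta_\tau^{1/3}$. The martingale $\beta_t^gh(X_t)$ of Lemma~\ref{lem:h} is bounded up to time $\tau$. So, for each fixed $s\in(0,1)$,
\begin{equation}\label{eq:moments}
\E\big[Y^{\lambda(s)}\big]=\Theta\big(b^{g(s)}\big).
\end{equation}

Fix $s\in(0,s^*]$ and $\delta>0$, and write $\vartheta=\vartheta(s)$. Applying~\eqref{eq:moments} at $s+\eta$, for a small fixed $\eta>0$, gives
\begin{align*}
\E\big[Y^{\lambda(s)};\,Y^2>b^{\vartheta+\delta}\big]
&\le b^{-(\vartheta+\delta)(\lambda(s+\eta)-\lambda(s))/2}\ \E\big[Y^{\lambda(s+\eta)}\big]\\
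&=O\big(b^{\,g(s)-\delta\eta\lambda'(s)/2+O(\eta^2)}\big)=o\big(b^{g(s)}\big).
\end{align*}
Using $s-\eta$ instead gives the same bound for the event $Y^2<b^{\vartheta-\delta}$. Therefore the event $\mathcal E=\{b^{\vartheta-\delta}\le Y^2\le b^{\vartheta+\delta}\}$ satisfies
\begin{equation}\label{eq:window}
\E\big[Y^{\lambda(s)};\,\mathcal E\big]=\Omega\big(b^{g(s)}\big).
\end{equation}

If $\theta>\theta^*$, take $s=s^*$ and $\delta<\theta-\theta^*$. Then $Y\le D$ on $\mathcal E$ for large $b$, and~\eqref{eq:window} gives $\Lambda(D,b)=\Omega(b^\gamma)$.

If $2/5<\theta\le\theta^*$, take $s$ with $\vartheta(s)=\theta$. By~\eqref{eq:window} and~\eqref{eq:legendre}, for large $b$,
\[
\Lambda(D,b)\ \ge\ b^{\theta-\delta}\Pr[\mathcal E]=\Omega\big(b^{\,\theta-\delta+g(s)-(\theta+\delta)\lambda(s)/2}\big)=\Omega\big(b^{f(\theta)-2\delta}\big).
\]
This holds for every $\delta>0$, as required. Finally, $f(2/5)=2/5$, so the case $\theta=2/5$ follows from the first case and the monotonicity of $\Lambda$ in $D$.
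\end{proof}

\begin{theorem}\label{thm:main}
Consider the contest with value set $\{0,1\}$, integer bids, and ties in favour of $P_1$, under first-price or all-pay auctions. Then $0\le G(T,b)=O(b^\gamma)$, uniformly in $T$. For each fixed $\theta>0$, the following hold as $b\to\infty$, with constants that depend only on $\theta$.
\begin{enumerate}
\item If $\theta<2/5$ and $T=b^{\theta+o(1)}$, then $G(T,b)=\Theta(T)$.
\item If $2/5\le\theta\le\theta^*$ and $T=b^{\theta+o(1)}$, then $G(T,b)=b^{f(\theta)+o(1)}$.
\item If $\theta>\theta^*$, then $G(T,b)=\Theta(b^\gamma)$, uniformly over all $T\ge b^\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We showed $G\ge0$ in Section~2.2, and $G=O(b^\gamma)$ in Theorem~\ref{thm:upper}. Recall that $N=\Theta(T)$. For $\theta\le2/5$, the upper bound is Lemma~\ref{lem:crude}. For $2/5<\theta\le\theta^*$, it follows from~\eqref{eq:legendre} and Theorem~\ref{thm:upper} with $\vartheta(s)=\theta$.

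For the lower bounds, combine Lemmas~\ref{lem:transfer} and~\ref{lem:Lambda}, noting that $D^2=\Theta(T)$. In each case the claimed exponent is positive, so the term $C_Kb^{2/K}$ is negligible for a large fixed $K$. The bound in the third case is uniform because $\Lambda$ is nondecreasing in $D$.
\end{proof}

\begin{corollary}\label{cor:main}
For $\alpha\in\{0,1\}$, all sufficiently large $b$, and all $T\ge1$,
\[
b^*(T,b)=(3+\alpha)\,b-\Theta\big(b/T+b^\gamma\big),
\]
with absolute constants. In particular, the least budget that wins for every number of turns is $(3+\alpha)b-\Theta\big(b^{(17-\sqrt{73})/18}\big)$.
\end{corollary}

\begin{proof}
We have $(3+\alpha)b-b^*(T,b)=6b/N+G(T,b)$. If $T\ge b^{0.52}$, then $G(T,b)=\Theta(b^\gamma)$, because $0.52>\theta^*$. Otherwise $b/T\ge b^{0.48}\ge b^\gamma$, and the bound $0\le G(T,b)=O(b^\gamma)$ suffices.
\end{proof}

\section{Conclusions and Future Work}

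In long contests with value set $\{0,1\}$, integer bids lower the budgets $3b$ and $4b$ of~\cite{CCH} by $\Theta(b^\gamma)$. The linear bound of the pipe theorem has the right order for contests of $b^\theta$ turns when $\theta<2/5$. It is too large by a power of $b$ when $\theta>2/5$.

Several questions remain. We do not know whether $((3+\alpha)b-\sup_Tb^*(T,b))/b^\gamma$ converges. In the middle phase, we have determined the gap only up to a factor $b^{o(1)}$. Finally, our proofs use the fact that $P_1$ wins all ties, and it would be interesting to know the gap when the players take turns at winning them.

\end{document}
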